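\documentclass[prl,aps,onecolumn,amsmath,amssymb,amsfonts]{revtex4-2}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\fC}{f_{\mathsf C}}
\newcommand{\fD}{f_{\mathsf D}}
\newcommand{\pC}{\phi_{\mathsf C}}

\begin{document}
\title{Fixation of cooperation under short-correlated noise: a proof by two test functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formula of Assaf, Mobilia and Roberts for the probability that cooperators take over a finite population whose selection strength is an Ornstein-Uhlenbeck process. We work with the Moran chain itself. Its backward equation is multiplied by the solution to get an upper bound, and by the reciprocal of the solution to get a lower bound. In both cases one then completes squares. This gives the logarithm of the fixation probability with an explicit error, and with it the crossover from exponential to power-law decay in the population size. We assume that fixation is rare, that the mean selection strength $s_0$ is small, that the correlation time is small compared with $1/s_0$, that the noise variance is small compared with $s_0$, and that the initial number of cooperators is not too small. The condition on the variance cannot be dropped. No upper limit on the population size is needed.
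\end{abstract}

\maketitle

In the prisoner's dilemma selection always acts against cooperators, and they can take over a finite population only by chance~\cite{Nowak}. If the only source of chance is the randomness of births and deaths, or intrinsic noise (IN), the cooperation fixation probability (CFP) is exponentially small in the population size~\cite{Antal}.

A fluctuating environment, or extrinsic noise (EN), can change this conclusion. Assaf, Mobilia and Roberts~\cite{AMR} found a formula for the CFP under short-correlated EN, in which the exponential decay turns into a power law. Their derivation replaces the chain by a Fokker-Planck equation and identifies the CFP with the inverse lifetime of an auxiliary model, a step checked numerically. It then makes a semiclassical ansatz and neglects a term in the resulting Hamilton equations. Here we prove the formula without any of these steps. The proof consists of one exact identity, Eq.~(\ref{weak}), applied to two explicit test functions.

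The model is that of Ref.~\cite{AMR}. A population of size $N$ contains $n=Nx$ cooperators, and cooperation has benefit $b$ and cost $c$, with $b>c>0$. At selection strength $s$, the two fitnesses and their mean are
\begin{equation}\label{fitness}
\fC=1+s(bx-c),\qquad \fD=1+sbx,\qquad \bar f=1+s(b-c)x .
\end{equation}
With time measured in generations, $n$ increases by one at rate $Nx(1-x)\fC/\bar f$ and decreases by one at rate $Nx(1-x)\fD/\bar f$. The CFP $\pC(x_0)$ is the probability of absorption at $N$, starting from $n_0=Nx_0$.

EN enters through $s(t)=s_0+\sigma z(t)$, where $s_0>0$ and $z$ is the stationary Ornstein-Uhlenbeck (OU) process with generator $(\partial_z^2-z\partial_z)/\tau_c$. As $z$ is unbounded, a convention is needed to keep the rates positive. In Eq.~(\ref{fitness}) we clip $s$ to the interval $|s|\le 1/(3b)$. The process $z$ is not truncated, and any other convention obeying Eq.~(\ref{rates}) would do. Put
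\begin{equation}\label{action}
I(x)=N\int_x^1\frac{cs_0\,dv}{1+Kv(1-v)},\qquad K=Nc^2\sigma^2\tau_c,\qquad
\delta=c\left(s_0+\frac{\sigma^2}{s_0}+s_0\tau_c\right).
\end{equation}

\medskip\noindent
\textbf{Theorem.} \textit{There are constants $\delta_0,C>0$, depending only on $b$ and $c$, such that if $\delta\le\delta_0$ and $2\le I(x_0)\le I(0)-1$, then}
\begin{equation}\label{main}
\bigl|\ln\pC(x_0)+I(x_0)\bigr|\le C\bigl[\delta\,I(x_0)+\ln I(x_0)\bigr].
\end{equation}

Thus $\ln\pC(x_0)/I(x_0)\to-1$ as $\delta\to0$ and $I(x_0)\to\infty$. This is the main result of Ref.~\cite{AMR}, Eq.~(9) there. The integrand in~(\ref{action}) is symmetric about $1/2$ and decreasing on $[0,1/2]$, so $I(0)-I(x_0)\ge x_0I(0)/2$. The condition $I(x_0)\le I(0)-1$ is therefore automatic in this limit for fixed $x_0\in(0,1)$. In particular, all the hypotheses hold for such $x_0$ when $N^{-1}\ll s_0\ll1$, $\tau_c\ll s_0^{-1}$ and $\sigma=O(s_0)$. The restriction $s_0\ll N^{-1/2}$ used in Ref.~\cite{AMR} is unnecessary, as its authors expected. They leave $\sigma$ arbitrary, but the formula can fail when $\sigma^2$ is of order $s_0$. We show this in the Supplemental Material (SM), where we also treat initial states down to a single cooperator for $\sigma=O(s_0)$.

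To prove the theorem, write $\phi=\pC(x_0)$, $I=I(x_0)$, $\mu=cs_0$ and $\nu=c\sigma$. Then $\delta=\mu+\nu^2/\mu+\mu\tau_c$, so $\mu,\nu\le\delta$ and $\nu^2\tau_c\le\delta^2$. Also $N\mu\ge I\ge2$. Throughout, $\delta$ is small and $C$ is a constant that may change from line to line. Define
\begin{equation}
q_n=\frac{\tau_c\,n(N-n)}{N},\qquad D_n=1+\nu^2q_n,\qquad p_n=\frac{\mu}{D_n},\qquad I_n=\sum_{i=n}^{N-1}p_i .
\end{equation}
The $p_n$ are the values at $n/N$ of the integrand in~(\ref{action}), whose total variation is at most $2\mu$. Hence $|I_n-I(n/N)|\le2\mu$.

Let $a_n(z)$ be the value of $\fC/\bar f$ at $n$, and $d_n(z)$ the value of $\fD/\bar f$ at $n+1$. These continuous functions govern the two crossings of the bond $(n,n+1)$. With $\kappa=(\mu^2+\nu^2z^2)^{1/2}$, they satisfy
\begin{equation}\label{rates}
\tfrac12\le a_n,d_n\le2,\qquad |a_n-1|+|d_n-1|\le C\kappa,\qquad |d_n-a_n-\mu-\nu z|\le C\kappa^2 .
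\end{equation}
Indeed, the three quantities in~(\ref{fitness}) lie in $[2/3,4/3]$ and equal $1+O(\kappa)$. At a given $x$ we have $(\fD-\fC)/\bar f=\mu+\nu z+O(\kappa^2)$, whether or not $s$ is clipped. Moving $x$ by $1/N\le\mu$ changes $\fD/\bar f$ by $O(\kappa\mu)$. We use nothing else about the rates.

Let $u_n(z)$ be the fixation probability from the state $(n,z)$, and let $\av{\cdot}$ be the average over the standard Gaussian density $\gamma(z)$. Thus $u_0=0$, $u_N=1$ and $\phi=\av{u_{n_0}}$. Two populations in the same environment can be run independently until they meet, and together afterwards. Hence $\Delta_n=u_{n+1}-u_n\ge0$. Each $u_n$ is twice continuously differentiable with $u_n'$ bounded, and obeys the backward equation
\begin{equation}\label{back}
a_n\Delta_n-d_{n-1}\Delta_{n-1}+(u_n''-zu_n')/q_n=0,\qquad 0<n<N
\end{equation}
(the standard justification is recalled in the SM). Take functions $\psi_n(z)$ with $\psi_0=0$, such that $\psi_n$ and $\psi_n'$ grow at most exponentially. Multiplying~(\ref{back}) by $\psi_n$, summing over $n$ and integrating by parts gives
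\begin{equation}\label{weak}
\sum_{n=0}^{N-1}\av{\Delta_n(a_n\psi_n-d_n\psi_{n+1})}+\av{d_{N-1}\Delta_{N-1}\psi_N}
=\sum_{n=1}^{N-1}\frac{\av{u_n'\psi_n'}}{q_n}.
\end{equation}

\textit{Upper bound.} For $0<\theta\le1$ take
\[
\psi_n=g_n^2u_n,\qquad g_n=e^{\theta I_n}-1+\sqrt\mu ,
\]
and put $k_n=(g_n^2-g_{n+1}^2)/2$ and $t_n=k_n/g_n^2$. Since $k_n/g_n\le g_n-g_{n+1}\le\theta p_n(1+g_n)$,
\begin{equation}\label{tn}
D_nt_n\le\mu(\theta+1/g_n)\le2\sqrt\mu .
\end{equation}
The contribution of a bond to~(\ref{weak}) is the average of
\[
\Delta_n(a_n\psi_n-d_n\psi_{n+1})
=2a_nk_nu_n\Delta_n-\tfrac12g_{n+1}^2(a_n+d_n)\Delta_n^2-\tfrac12g_{n+1}^2(d_n-a_n)(u_{n+1}^2-u_n^2).
\]
Complete the square in $\Delta_n$. By~(\ref{rates}) and $g_{n+1}^2=(1-2t_n)g_n^2$, the first two terms total at most
\[
\frac{2a_n^2}{a_n+d_n}\,\frac{k_nt_n}{1-2t_n}\,u_n^2\le k_n(t_n+Ct_n^2+C\kappa^2)u_n^2 .
\]
As $u_{n+1}\ge u_n$, the third term can only increase if we replace $d_n-a_n$ by its lower bound $G=\mu+\nu z-C\kappa^2$. It then sums to $-G\mu/2-G\sum_nk_nu_n^2$, and $\av G\ge0$. The boundary term in~(\ref{weak}) is at most $2\mu$. Hence
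\begin{equation}\label{energy}
\sum_{n=1}^{N-1}k_n\left\{\frac{\av{u_n'^2}}{q_nt_n}+\av{(\mu+\nu z-C\kappa^2-t_n-Ct_n^2)u_n^2}\right\}\le2\mu .
\end{equation}

Write $M_n=\av{u_n^2}$ and $X_n=\av{u_n'^2}$. Gaussian integration by parts gives $\av{zu_n^2}=2\av{u_nu_n'}$ and $\av{z^2u_n^2}=M_n+2\av{zu_nu_n'}$. The second identity implies $\av{z^2u_n^2}\le2M_n+4X_n$. The expression in braces is therefore at least
\begin{align*}
&\Bigl(\frac1{q_nt_n}-C\nu^2\Bigr)X_n-2\nu\sqrt{X_nM_n}+\bigl[(1-C\delta)\mu-t_n-Ct_n^2\bigr]M_n\\
&\qquad\ge\bigl[(1-C\delta)\mu-D_nt_n-C(D_nt_n)^2\bigr]M_n
\ \ge\ \mu\,(1-\theta-C_0\delta-C_0/g_n)M_n ,
\end{align*}
with $C_0$ independent of $\theta$. Here we completed the square in $\sqrt{X_n}$, using $\nu^2q_nt_n\le2\sqrt\mu$, and then applied~(\ref{tn}).

Choose $\theta=1-C_0\delta-1/I$, so that $\sum_nk_nM_n(1/I-C_0/g_n)\le2$. Where $g_n\ge2C_0I$, the factor in parentheses is at least $1/(2I)$. Over the remaining $n$, the sum of $k_nM_n/g_n\le g_n-g_{n+1}$ is at most $2C_0I$. Thus $\sum_nk_nM_n\le CI^2$. On the other hand, $M_n\ge\phi^2$ for $n\ge n_0$, and $\sum_{n\ge n_0}k_n\ge(e^{\theta I_{n_0}}-1)^2/2$. We conclude that
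\begin{equation}\label{upper}
\ln\phi\le-(1-C\delta)I+\ln I+C .
\end{equation}

\textit{Lower bound.} We now weight the environment by a Gaussian centered at $m_n=-2\nu q_np_n$. Note that $\nu m_n=2(p_n-\mu)$. Put $\beta_n=m_{n+1}-m_n$. Then
\begin{equation}\label{shift}
D_nD_{n+1}|\beta_n|\le2\nu\mu\tau_c,\qquad
\sum_nD_nD_{n+1}\beta_n^2\le8\delta\mu,\qquad
m_n^2\le4\delta I_n .
\end{equation}
The first bound holds because $D_nD_{n+1}\beta_n=2\nu\mu(q_n-q_{n+1})$ and $|q_{n+1}-q_n|\le\tau_c$. The second follows from the first and $\sum_n\nu|\beta_n|\le4\mu$. For the third, combine $|m_n|\le\sum_{i\ge n}|\beta_i|\le2\nu\tau_cI_n$ with $\nu|m_n|\le2\mu$. Also $|D_{n+1}-D_n|\le\delta^2$, so neighboring $p_n$ differ by a factor of at most two.

Since $I\le I(0)-1$, there is an $n_1<n_0$ with $L=I_{n_1}-I_{n_0}\in[1/2,1]$. Let $h_n$ be $0$ for $n\le n_1$ and $1$ for $n\ge n_0$, with increments $h_{n+1}-h_n=p_n/L$ in between. For $\zeta>0$ take
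\[
\psi_n=\frac{\rho_n}{\gamma\,(u_n+\zeta)},\qquad \rho_n(z)=h_n^2\,\gamma(z-m_n).
\]
Put $w_n=\ln(u_n+\zeta)$ and $y_n=w_{n+1}-w_n\ge0$. The boundary term in~(\ref{weak}) is nonnegative, so $B_{n_1}+\sum_{n_1<n<N}(B_n+S_n)\le0$, where
\[
B_n=\int\bigl[a_n\rho_n(e^{y_n}-1)+d_n\rho_{n+1}(e^{-y_n}-1)\bigr]dz,\qquad
S_n=\int\rho_n\Bigl(\frac{w_n'^2}{q_n}+2\nu p_nw_n'\Bigr)dz .
\]
As $\rho_{n_1}=0$, we have $B_{n_1}\ge-2h_{n_1+1}^2\ge-8\mu^2$. For $n_1<n<N$ we complete one square in $B_n$ and one in $S_n$. We write $\eta=z-m_n$ and measure errors by
\[
e_n=\epsilon_np_n+|\beta_{n-1}|+|\beta_n|,\qquad
\epsilon_n=1\ \text{ for } n\le n_0,\qquad \epsilon_n=\delta\ \text{ for } n>n_0 .
\]

Consider $B_n$ first. By~(\ref{rates}) and $\nu m_n=2(p_n-\mu)$, there is a constant $C_1$ such that $(a_n-d_n)\rho_n\ge j_n-2p_n\rho_n$, where
\[
j_n(z)=h_n^2J(z-m_n),\qquad J(\eta)=\bigl[\mu-\nu\eta-C_1(\mu^2+\nu^2\eta^2)\bigr]\gamma(\eta).
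\]
The functions $e^{\pm y}-1\mp y$ are nonnegative and their sum is at least $y^2$. With $R=\rho_{n+1}/\rho_n$, the integrand of $B_n$ is therefore at least
\[
j_ny_n-\rho_n\bigl[2p_n+d_n(R-1)\bigr]y_n+\rho_n\min(a_n,d_nR)\,y_n^2
\ \ge\ j_ny_n-\rho_n\frac{[2p_n+d_n(R-1)]^2}{4\min(a_n,d_nR)} .
\]
Here $R=(h_{n+1}/h_n)^2e^{\beta_n\eta-\beta_n^2/2}$ and $h_n\ge p_n/2$. Moreover $|\beta_n|\le\delta$ and $\kappa\le C\delta(1+|\eta|)$. In the $L^4$ and $L^2$ norms of $\gamma(\eta)\,d\eta$, these facts give $h_n\|R-1\|_4\le Ce_n$ and $\|1/\min(a_n,d_nR)\|_2\le1+C\delta$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{bond}
B_n\ge\int j_n(w_{n+1}-w_n)\,dz-(1+C\delta)(p_n+Ce_n)^2 .
\end{equation}

For $S_n$, put $\tilde\mu=\int J=\mu-C_1(\mu^2+\nu^2)$ and $\pi_n=h_n^2-h_{n-1}^2$. Differentiation shows that $j_n-j_{n-1}=\tilde\mu\pi_n\gamma(\eta)+Q_n'$, where
\[
Q_n=\pi_n(\nu+C_1\nu^2\eta)\gamma(\eta)-h_{n-1}^2\int_{m_{n-1}}^{m_n}J(z-m)\,dm .
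\]
Since $\mu|\beta_{n-1}|\le2\delta\nu p_n$ by~(\ref{shift}),
\[
\Bigl(\int Q_n^2/\rho_n\,dz\Bigr)^{1/2}\le C\nu(h_n-h_{n-1})+C(\mu+\nu)|\beta_{n-1}|\le C\nu e_n .
\]
Completing the square in $w_n'$ gives $S_n+\int Q_nw_n'\,dz\ge-\frac14q_n\int(2\nu p_n\rho_n+Q_n)^2/\rho_n\,dz$. Integrate $Q_nw_n'$ by parts and write $\bar w_n=\int w_n(z)\gamma(z-m_n)\,dz$. Then
\begin{equation}\label{site}
S_n\ge\int(j_n-j_{n-1})w_n\,dz-\tilde\mu\pi_n\bar w_n-\nu^2q_n(p_n+Ce_n)^2 .
\end{equation}

Now add~(\ref{bond}) and~(\ref{site}) and sum over $n$. The integrals telescope to $\int j_{N-1}w_N\,dz=\tilde\mu\ln(1+\zeta)\ge0$, which leaves
\[
-\tilde\mu\sum_n\pi_n\bar w_n\le8\mu^2+(1+C\delta)\sum_{n_1<n<N}D_n(p_n+Ce_n)^2\le\mu\bigl[(1+C\delta)I+C\bigr].
\]
The last step uses $(p_n+Ce_n)^2\le(1+C\epsilon_n)p_n^2+C(\beta_{n-1}^2+\beta_n^2)/\delta$, the identity $D_np_n^2=\mu p_n$, and~(\ref{shift}). The $\pi_n$ form a probability distribution on $n_1<n\le n_0$. For such $n$, Jensen's inequality for the density $\gamma(z-m_n)$ gives
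\[
\bar w_n\le\ln\av{u_n+\zeta}+m_n^2/2\le\ln(\phi+\zeta)+C\delta I .
\]
No constant depends on $\zeta$, and $\tilde\mu\ge(1-C\delta)\mu$. Letting $\zeta\to0$, we obtain $\ln\phi\ge-(1+C\delta)I-C$. Together with~(\ref{upper}), this proves the theorem.\hfill$\square$

\medskip
The limiting forms in Ref.~\cite{AMR} follow by evaluating the integral. With $\alpha=s_0/(c\sigma^2\tau_c)$ and $\Gamma=\sqrt{1+4/K}$,
\begin{equation}
I(x_0)=\frac\alpha\Gamma\ln\left\{\Bigl[1+\frac{K(1+\Gamma)}2\Bigr]\frac{\Gamma+1-2x_0}{\Gamma-1+2x_0}\right\}.
\end{equation}
(i) For strong EN, $K\to\infty$, this is $\alpha\{\ln[K(1-x_0)/x_0]+o(1)\}$ at fixed $x_0\in(0,1)$, while $I(0)=\alpha[2\ln K+o(1)]$. So if $N\to\infty$ with $x_0$, $s_0$, $\sigma>0$ and $\tau_c$ fixed and $\delta\le\delta_0$, the theorem gives the power law $\pC(x_0)=N^{-\alpha[1+O(\delta)]}$. (ii) For weak EN, $K\to0$,
\[
I(x_0)=Ncs_0(1-x_0)\bigl[1-K(1-x_0)(1+2x_0)/6+O(K^2)\bigr].
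\]
The correction to the IN-only exponent exceeds the error in~(\ref{main}) once $K(1-x_0)\gg\delta+(\ln I)/I$.

The proof of~(\ref{upper}) never used the smallness of $\mu\tau_c$. That bound therefore holds for every correlation time, with $\mu+\nu^2/\mu$ in place of $\delta$. We do not prove the separate estimates for long-correlated EN given in the supplement to Ref.~\cite{AMR}.

A fluctuating cost-to-benefit ratio needs no new argument. Fix $s$ and $b$, and let $c(t)=b[r_0+\sigma_rz(t)]$ with $0<r_0<1$. Set $\mu=sbr_0$ and $\nu=sb\sigma_r$, and clip $sc(t)=\mu+\nu z$ to $[-1/4,1/4]$. Since $sb=\mu/r_0$, Eq.~(\ref{rates}) holds as before, with constants depending on $r_0$. Hence so does the theorem, with $\delta=\mu+\nu^2/\mu+\mu\tau_c$ and
\[
I(x)=N\int_x^1\frac{sbr_0\,dv}{1+N(sb\sigma_r)^2\tau_c\,v(1-v)} .
\]
This is Eq.~(11) of Ref.~\cite{AMR}.

The exponent $I$ has a longer history. Diffusion models of fluctuating selection are classical in population genetics~\cite{Jensen,Karlin,Takahata}. For two-state noise, Danino and Shnerb~\cite{Danino} used a dominant-balance argument to reduce the backward equation to what in our notation is $[1+Kx(1-x)]\phi''+[K(1-2x)-Ncs_0]\phi'=0$. The solution vanishing at $0$ is proportional to $e^{-I(x)}-e^{-I(0)}$, and this is the quickest formal route to the formula. However, the reduction does not control rare events. Two-state noise of amplitude less than $s_0$ leads to the same equation, yet selection never changes sign and fixation stays exponentially unlikely, as Meyer and Shnerb observed~\cite{Meyer}. A proof must therefore use more than the covariance of the noise. We know of no earlier proof for the Moran chain with OU noise.

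Our tools are borrowed. The weighted energy estimate behind~(\ref{upper}) is in the manner of Agmon~\cite{Agmon}. Testing an equation against the reciprocal of a positive solution is familiar from the work of Moser~\cite{Moser} and of Donsker and Varadhan~\cite{DV}. The functions $j_n$ play the role of the trial flows used for nonreversible capacities~\cite{GL,LMS}. The shift $\sigma m_n$ is the optimal noise realization found in Ref.~\cite{AMR}, following Kamenev, Meerson and Shklovskii~\cite{KMS}.

In summary, for weak selection and short-correlated EN with $\sigma^2\ll s_0$, the exponent of a rare fixation can be read off from the backward equation of the chain. Each step toward fixation costs $p_n^2/\mu$ in IN and $\nu^2q_np_n^2/\mu$ in EN. These two costs add up to $p_n$, and their sum over all steps is the exponent of Assaf, Mobilia and Roberts.

\renewcommand{\theequation}{S\arabic{equation}}
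\setcounter{equation}{0}

\newpage
\begin{center}
{\itshape\large Supplemental Material for:}\\[2mm]
{\large Fixation of cooperation under short-correlated noise: a proof by two test functions}
\end{center}

We first recall why the backward equation holds. We then give two complements that the proof of the theorem does not use: an extension to very few initial cooperators, and an example showing that the EN magnitude must be restricted.

\section{The backward equation}

The total jump rate is at most $N$, so jumps may be proposed by an independent Poisson clock of rate $N$. Conditioning on its first ring gives
\[
u_n=N\int_0^\infty e^{-Nt}P_tF_n\,dt,\qquad
F_n=u_n+x(1-x)(a_n\Delta_n-d_{n-1}\Delta_{n-1})\in[0,1],
\]
where $P_t$ is the OU semigroup. Differentiating its Gaussian kernel yields $|(P_tF_n)'|\le(e^{2t/\tau_c}-1)^{-1/2}$, which is integrable in $t$. So every $u_n$ has a bounded continuous derivative, and every $F_n$ is continuous. The resolvent equation $Nu_n-(u_n''-zu_n')/\tau_c=NF_n$, valid in the sense of distributions, then holds classically. It is Eq.~(\ref{back}). It also shows that $u_n''$ grows at most linearly, which justifies the integration by parts in~(\ref{weak}).

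\section{CFP of a few cooperators}

\noindent\textbf{Proposition.} \textit{Let $\sigma\le As_0$, $I(0)\ge6$, $n_0\ge1$ and $I=I(x_0)>I(0)-1$. If $\delta$ is small enough, then}
\begin{equation}
\bigl|\ln\pC(x_0)+I\bigr|\le C\bigl[\delta I+\sqrt I+|\ln(n_0cs_0)|\bigr].
\end{equation}
\textit{Here $C$ and the threshold for $\delta$ depend only on $b$, $c$ and $A$.}

\medskip
For $\sigma=O(s_0)$ and $\delta\to0$, the formula $\ln\pC\simeq-I(0)$, which is Eq.~(10) of Ref.~\cite{AMR}, thus holds even for a single cooperator if $\ln(1/s_0)\ll I(0)$. Such a condition is needed already without EN, where $\pC(1/N)$ has a prefactor of order $s_0$.

\medskip\noindent\textit{Proof.} Write $\phi_n=\av{u_n}$ and $n_*=\lceil2/\mu\rceil$. Then $n_*<N$, since $N\mu\ge6$. As $\nu^2\tau_cn_*\le3A^2\delta\le1$, we have $1\le I(0)-I(n_*/N)\le3$. So $n_0<n_*$, and the theorem applies at $n_*$. The upper bound follows from $\phi\le\phi_{n_*}$.

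For the lower bound, average~(\ref{back}) to get
\[
\av{a_n\Delta_n}=\av{d_{n-1}\Delta_{n-1}}\le\av{a_{n-1}\Delta_{n-1}}+C\av{\kappa\Delta_{n-1}} .
\]
Some $i<n_0$ has $\av{\Delta_i}\le\phi/n_0$. Summing from there gives $\av{a_n\Delta_n}\le2\phi/n_0+C\av{\kappa u_n}$ for $n\ge n_0$. Define $Z\ge0$ by $\phi=e^{-Z^2/2}$, and split the last average at $|z|=Z$. Since $\kappa\le C\mu(1+|z|)$, $u_n\le1$ and $\phi\le\phi_n$, we get $\av{\kappa u_n}\le C\mu(1+Z)\phi_n$. Hence
\[
\phi_{n+1}\le[1+C\mu(1+Z)]\phi_n+4\phi/n_0,\qquad\text{and so}\qquad
\phi_{n_*}\le e^{C(1+Z)}(1+4n_*/n_0)\,\phi .
\]
The lower bound at $n_*$ now gives $Z^2/2\le(1+C\delta)I+|\ln(n_0\mu)|+C(1+Z)$. Solving this quadratic inequality finishes the proof.\hfill$\square$

\section{The restriction on the EN magnitude}

Take $\sigma^2=4s_0/(b-c)$, and let $\tau_c\to0$ with $N$ and $s_0$ fixed. By the ergodic theorem, the chain converges to the birth-death chain whose rates are the Gaussian averages of the original ones. The CFP converges as well, because the absorption time has exponential tails uniformly in $\tau_c$. The ratio of the averaged death and birth rates at $n=Nx$ is
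\[
\lambda_n=1+c\bigl[s_0-(b-c)x\sigma^2\bigr]+O(s_0^{3/2})=1+cs_0(1-4x)+O(s_0^{3/2}).
\]
The limiting CFP is $\sum_{n<n_0}\Lambda_n/\sum_{n<N}\Lambda_n$, where
\[
\Lambda_n=\lambda_1\cdots\lambda_n=\exp\bigl\{Ncs_0\bigl[x-2x^2+O(s_0^{1/2})\bigr]\bigr\}.
\]
As $s_0\to0$ and $Ns_0\to\infty$, these weights concentrate at $x=1/4$. So if $\tau_c\to0$ fast enough, then $\pC(1/2)\to1$, although $I(1/2)\sim Ncs_0/2\to\infty$. The term $\sigma^2/s_0$ therefore cannot be removed from $\delta$.

\end{document}
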